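\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dec}{\mathcal{D}}
\newcommand{\dep}{\mathcal{N}}
\newcommand{\psd}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eb}{\operatorname{eb}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\gn}[1]{\lVert #1\rVert_{\circ}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Noisy Born Machines and Graphical Models:\\ Exact Criteria and Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
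We study which kinds of noise turn a Born machine (BM) into an undirected graphical model (UGM) on the same graph. Miller, Roeder and Bradley proved that complete decoherence of every hidden edge is enough. We allow an arbitrary quantum channel on the edges and give conditions that are both necessary and sufficient. An edge can be made classical in every hybrid model exactly when its channel is entanglement breaking. On trees, the whole model is a UGM of bounded bond dimension exactly when the outputs of the channel fit in a polytope of states. This never holds for incomplete dephasing, but it holds for depolarizing noise of any strength $p>0$. On $d$-dimensional edges the optimal bond dimension is then $(\Theta(1)/p)^{d-1}$ for $p\le 1/2$. For general graphs we prove a lower bound that is doubly exponential in the average degree. It shows that a qubit channel, or a depolarizing channel in any dimension, gives bounded bond dimension on all graphs if and only if it is entanglement breaking. The critical depolarizing strength is $0$ for trees, $d/(d+1+\sqrt3)$ for series-parallel graphs, and $d/(d+1)$ for precisely those hereditary graph classes whose average degree is unbounded.
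\end{abstract}

\section{Introduction}

Undirected graphical models (UGMs) and Born machines (BMs) both build a discrete probability distribution from small tensors placed on a graph. A UGM is a tensor network (TN) with non-negative cores~\cite{robeva}, so its hidden edges carry random variables (RVs) on which one can condition. A BM squares the output of a complex TN~\cite{han}. This can save an unbounded factor in bond dimension~\cite{glasser}, but the hidden edges no longer carry RVs.

Miller, Roeder and Bradley~\cite{mrb} connected the two families through decoherence. Their main theorem states that a BM becomes a UGM on the same graph, with the same bond dimensions, once the off-diagonal matrix entries on every hidden edge are erased. This is a sufficient condition involving one particular channel. It does not say whether partial erasure would do, which other channels have the same effect, or whether the answer depends on the graph.

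In this work, we place an arbitrary channel on the hidden edges and answer these questions. We characterize the channels for which a single edge can always be made classical (Theorem~\ref{thm:edge}, which contains the theorem of~\cite{mrb}), and the larger family for which every BM on a tree becomes a UGM of bounded bond dimension (Theorem~\ref{thm:tree}). Arbitrarily weak depolarizing noise belongs to the second family, and we find the optimal order of the bond dimension it requires (Theorem~\ref{thm:rate}). We then prove a lower bound valid on every graph (Theorem~\ref{thm:dense}). It completes the classification for qubit, dephasing and depolarizing channels (Corollary~\ref{cor:class}) and yields exact noise thresholds for classes of graphs (Theorem~\ref{thm:threshold}).

\paragraph{Related Work}
Entanglement-breaking channels are those that measure and then prepare~\cite{hsr}, and separability is a familiar route to classical simulation~\cite{harrow,anwar}. The sufficiency half of Theorem~\ref{thm:edge} is a direct use of this idea. Its converse is related to tests of quantum memories~\cite{rosset}, with a dimension constraint in place of trusted inputs. Polyhedral cones are a standard tool for hidden Markov models~\cite{dharmadhikari} and non-negative rank~\cite{yannakakis}, and polytopes approximating the set of states were studied in~\cite{aubrun}.

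The closest quantitative results concern chains, single edges and stars. Fanizza, Lumbreras and Winter~\cite{fanizza} showed that a family of binary qubit processes with noise $p$ needs $\Omega(p^{-1/2})$ hidden Markov states, and asked how far classical models can simulate noisy dynamics. Theorem~\ref{thm:rate} determines the worst case over all alphabets in every dimension, which is $\Theta(p^{-1})$ for qubits. Naik et al.~\cite{naik} simulated one depolarizing qubit channel using finite communication and shared randomness, and Svegborn, Bernal and Tavakoli~\cite{svegborn} quantified the classical complexity of the set of depolarized states. Renner~\cite{renner} proved that a noiseless star with $n$ senders needs $n^{d-1}$ symbols per sender, even with shared randomness. In our setting all hidden variables are counted, and the lower bound is doubly exponential in the average degree at every depolarizing strength short of entanglement breaking. It combines the realignment criterion~\cite{rudolph,chenwu} with a concentration argument of a kind used in communication complexity~\cite{gavinsky}. Our upper bounds for sparse graphs use entanglement annihilation~\cite{moravcikova,lami}.

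\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$, $M_d$ for the complex $d\times d$ matrices with $d\ge2$, $\psd_d$ for the cone of positive semidefinite (PSD) matrices, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. A \emph{state} is a PSD matrix of trace one, and a \emph{channel} is a completely positive (CP), trace-preserving map $M_d\to M_d$. The Choi matrix of a CP map is $J_\Phi=\sum_{i,j}e_ie_j^\dagger\otimes\Phi(e_ie_j^\dagger)$, and every PSD matrix on $\CC^d\otimes\CC^d$ arises in this way. A matrix on a tensor product is \emph{separable} if it is a sum of tensor products of PSD matrices. Logarithms are natural.

A channel is \emph{entanglement breaking} (EB) if, for some $r$,
\begin{equation}\label{eq:eb}
\Phi(X)=\sum_{z=1}^r \tr(F_zX)\,\sigma_z,\qquad F_z,\sigma_z\in\psd_d .
\end{equation}
Equivalently, $J_\Phi$ is separable~\cite{hsr}. We write $\eb(\Phi)$ for the least such $r$, which is at most $d^4$ by Carath\'eodory's theorem, and set $\eb(\Phi)=\infty$ for other channels.

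A \emph{dephasing} channel multiplies its input entrywise by a fixed PSD matrix with unit diagonal. Taking this matrix to be $I$ gives the decoherence operator $\dec$ of~\cite{mrb}, for which $\eb(\dec)=d$. The \emph{depolarizing} channel of strength $p\in[0,1]$ is $\dep_p(X)=(1-p)X+p\tr(X)I/d$. It is EB for $p\ge d/(d+1)$, because
\begin{equation}\label{eq:haar}
\dep_{d/(d+1)}(X)=d\int (u^\dagger Xu)\,uu^\dagger\,du ,
\end{equation}
where $du$ is the uniform probability measure on unit vectors.

\subsection{Undirected Graphical Models}

A graph $G=(V,E)$ has no loops but may have parallel edges. All edges in $E$ are hidden, and each node $v$ has one visible variable $x_v$ with a finite, possibly one-element, alphabet. We use the dual picture of~\cite{robeva,mrb}, in which nodes hold potentials and edges hold latent RVs. Thus a distribution $P$ is a \emph{UGM on $G$ with bond dimension $r$} if
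\begin{equation}\label{eq:ugm}
P(x)\propto\sum_{z\in[r]^E}\ \prod_{v\in V}\phi_v(x_v,z_{\Inc(v)}),\qquad \phi_v\ge0,
\end{equation}
where $\Inc(v)$ is the set of edges at $v$. In such a model, the two sides of any cut are independent given the RVs on the cut.

\section{Noisy Born Machines}

It is convenient to read the doubled TN of a BM as a circuit. Give $G$ an acyclic orientation, and let $\In(v)$ and $\Out(v)$ be the edges entering and leaving $v$.

\begin{definition}
A \emph{noisy Born machine} assigns to each edge $\eta$ a space $\CC^{d_\eta}$ and a CP map $\Phi_\eta$ on its matrices, and to each node $v$ and value $x_v$ a core
\[
A^{(v)}_{x_v}:\bigotimes_{\eta\in\In(v)}\CC^{d_\eta}\to\bigotimes_{\eta\in\Out(v)}\CC^{d_\eta}.
\]
Composing the node maps $\mathcal A^{(v)}_{x_v}(X)=A^{(v)}_{x_v}XA^{(v)\dagger}_{x_v}$ and the edge maps along $G$ gives a weight $w(x)\ge0$, assumed not identically zero. The model's distribution is $P\propto w$. If every edge carries $\Phi$, the model is a \emph{$\Phi$-BM}.
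\end{definition}

Ordinary BMs have the identity on every edge. The decohered BMs of~\cite{mrb} have the identity or $\dec$ on each edge, and their fully-decohered BMs are the $\dec$-BMs. A model is \emph{locally purified} if its node maps are allowed to be arbitrary CP maps.

The weights also have an undirected description,
\begin{equation}\label{eq:sym}
w(x)=\tr\Big[\Big(\bigotimes_{\eta\in E}J_{\Phi_\eta}\Big)\Big(\bigotimes_{v\in V}R^{(v)}_{x_v}\Big)\Big].
\end{equation}
Here there is one tensor factor for each end of each edge, and $R^{(v)}_{x_v}=aa^\dagger$, where $a$ lists the conjugated entries of $A^{(v)}_{x_v}$. In a locally purified model $R^{(v)}_{x_v}$ is an arbitrary PSD matrix. Equation~\eqref{eq:sym} shows that an edge can be reversed if its map $\Phi$ is replaced by $X\mapsto\Phi^*(X^T)^T$, where $\Phi^*$ is the adjoint. This leaves $\dec$ and $\dep_p$ unchanged.

\begin{definition}
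The \emph{classical bond dimension} $r_\Phi(G)$ is the least $r$ such that every $\Phi$-BM on $G$, with any acyclic orientation, alphabets and cores, is a UGM on $G$ with bond dimension $r$. It is $\infty$ if there is no such $r$.
\end{definition}

Allowing locally purified models does not change $r_\Phi(G)$, since a Kraus index can be made visible and later summed out of its potential. Extra noise can therefore be absorbed into the nodes, and so $r_{\dep_p}(G)$ is non-increasing in $p$.

\section{Criteria for a Graphical Model}

In this notation, Theorem~1 of~\cite{mrb} gives $r_\dec(G)\le d$ for every $G$. Its proof treats each edge separately, so we first ask which channels allow such a treatment. Call $\Phi$ \emph{$r$-replaceable} if the following holds whenever an edge of a noisy BM carries $\Phi$: the same distribution is produced by a locally purified model on the same graph, in which that edge has dimension $r$ and carries $\dec$, while every other edge keeps its dimension and its map. The new node maps may depend on the whole of the old model in any way.

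\begin{theorem}\label{thm:edge}
A channel $\Phi$ is $r$-replaceable if and only if $\eb(\Phi)\le r$. In that case every $\Phi$-BM, on any graph, is a UGM with bond dimension $r$ and potentials
\begin{equation}\label{eq:pot}
\phi_v(x_v,z_{\Inc(v)})=\tr\Big[\Big(\bigotimes_{\eta\in\Out(v)}F_{z_\eta}\Big)\,\mathcal A^{(v)}_{x_v}\Big(\bigotimes_{\eta\in\In(v)}\sigma_{z_\eta}\Big)\Big].
\end{equation}
\end{theorem}

For $\dec$ we have $F_z=\sigma_z=e_ze_z^\dagger$, and \eqref{eq:pot} becomes the formula $\phi=|A|^2$ of~\cite{mrb}. Complete proofs of this and the following results are in the appendix. For necessity, we put the edge between two coherent edges, whose dimensions force any competing model to use the same input states and measurements up to a symmetry.

Much less noise is needed if all edges are replaced together. Call $\Phi$ \emph{polyhedral} if $\Phi(\psd_d)$ lies in the cone generated by finitely many PSD matrices. For a channel, this means that some polytope of states contains all of its output states.

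\begin{theorem}\label{thm:tree}
For a channel $\Phi$, the following are equivalent:
\begin{enumerate}
\item[(i)] $r_\Phi(G)$ is bounded over all trees $G$;
\item[(ii)] $r_\Phi(G)$ is finite when $G$ is a single edge;
\item[(iii)] $\Phi$ is polyhedral.
\end{enumerate}
\end{theorem}

The latent RV on an edge names a vertex of the polytope. A node receives vertices from its children and produces a matrix, which the noise moves back into the polytope. The bond dimension therefore depends neither on the size or degrees of the tree nor on the alphabets. For depolarizing noise we can determine its order.

\begin{theorem}\label{thm:rate}
For all $d\ge2$ and $0<p<1$,
\[
(1-p)\Big(\frac{2}{e\,p}\Big)^{d-1}\le\sup_{G\text{ a path}}r_{\dep_p}(G)\le\sup_{G\text{ a tree}}r_{\dep_p}(G)\le\Big(\frac{300}{p}\Big)^{d-1}.
\]
\end{theorem}

The lower bound uses a long chain of random unitaries. The BM loses a fraction $p$ of its signal at each step, whereas a UGM with $r$ states must lose a fraction of order $r^{-1/(d-1)}$. No homogeneity or causal structure is assumed of the UGM.

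On a graph with cycles, a node can send entanglement along edges that meet again, and the polytope argument fails. To measure the effect, note that any Hermitian $W$ on $\CC^d\otimes\CC^d$ has a singular value decomposition $W=\sum_{i=1}^{d^2}s_i\,B_i\otimes C_i$, where $s_i\ge0$ and $(B_i)$, $(C_i)$ are orthonormal bases of the Hermitian matrices. Its realignment norm~\cite{rudolph,chenwu} is $\|W\|_\times=\sum_i s_i$. For a nonzero CP map $\Phi$, define
\[
\gamma(\Phi)=\sup\big\{\|W\|_\times:\ W=(Y_1\otimes Y_2)J_\Phi(Y_1\otimes Y_2)^\dagger,\ Y_1,Y_2\in M_d,\ \tr W=1\big\}.
\]

\begin{theorem}\label{thm:dense}
There is an absolute constant $C$ such that, for every nonzero CP map $\Phi$ on $M_d$ and every graph $G$, with $\kappa=|E|/|V|$,
\[
\gamma(\Phi)^{\kappa}\le C\Big(1+\kappa\log\big(d^2\,r_\Phi(G)\big)\Big).
\]
In particular, if $\gamma(\Phi)>1$, then $r_\Phi(G)$ grows at least doubly exponentially in the average degree $2\kappa$.
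\end{theorem}

The proof gives each node a random vector as its visible variable. A UGM is a mixture of at most $r^{|E|}$ product distributions, so a typical component can shift the covariance at a typical node by only $O(1+\kappa\log(d^2r))$. Reproducing the BM takes a shift of $\gamma(\Phi)^\kappa$. Together, these theorems classify several families of channels completely.

\begin{corollary}\label{cor:class}
\begin{enumerate}
\item[(a)] Let $\Phi$ be a qubit channel, or a depolarizing channel in any dimension. Then $r_\Phi(G)$ is bounded over all simple graphs if and only if $\Phi$ is EB.
\item[(b)] For a qubit channel, $r_\Phi(G)$ is bounded over all trees if and only if $\Phi$ is EB or has no pure output state.
\item[(c)] For every dephasing channel other than $\dec$, in any dimension, $r_\Phi(G)=\infty$ already for a single edge.
\end{enumerate}
\end{corollary}

Part (c) shows that the theorem of~\cite{mrb} fails for $(1-\epsilon)\dec+\epsilon\,\mathrm{id}$ with any $\epsilon>0$, however large a bond dimension is fixed in advance. Depolarizing noise instead has a threshold that depends on the graphs. For a class $\mathcal G$ of graphs, let
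\[
p_c(\mathcal G)=\inf\Big\{p\in[0,1]:\ \sup_{G\in\mathcal G}r_{\dep_p}(G)<\infty\Big\}.
\]
Theorem~\ref{thm:rate} gives $p_c=0$ for trees. A class is \emph{hereditary} if it is closed under taking induced subgraphs.

\begin{theorem}\label{thm:threshold}
Fix $d\ge2$.
\begin{enumerate}
\item[(a)] Every hereditary class satisfies $p_c(\mathcal G)\le d/(d+1)$, with equality if and only if the average degree is unbounded on $\mathcal G$.
\item[(b)] For series-parallel graphs, meaning simple graphs of treewidth at most two, $p_c=d/(d+1+\sqrt3)$.
\item[(c)] For fixed $0<p<d/(d+1)$, the complete graphs satisfy $\log\log r_{\dep_p}(K_n)=\Theta(n)$.
\end{enumerate}
\end{theorem}

By part (a), BMs on planar graphs or on graphs of bounded degree become UGMs strictly before their edges stop transmitting entanglement. Part (c) shows that the doubly exponential form of Theorem~\ref{thm:dense} cannot be improved.

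\section{Conclusion}

We have replaced the hypothesis of complete decoherence in~\cite{mrb} by exact criteria. These cover all channels for individual edges and for trees, and they cover qubit, dephasing and depolarizing channels on general graphs. Our lower bounds concern exact representation and use large visible alphabets. We make no claim about approximate representation.

On general graphs we have not classified the polyhedral channels that are not EB but have $\gamma(\Phi)\le1$. This case contains a known problem. Suppose a non-EB channel $\Psi$ had only separable outputs in all of its tensor powers. For small $p>0$ the channel $\Phi=\dep_p\circ\Psi$ would still not be EB, yet Lemmas~\ref{lem:prop} and~\ref{lem:round} below would give $r_\Phi(G)\le(300/p)^{d-1}$ for every $G$. Extending Corollary~\ref{cor:class}(a) to all channels would thus rule out such $\Psi$, whose existence is to our knowledge open~\cite{moravcikova,mhrw}.

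\begin{thebibliography}{99}
\small
\bibitem{anwar} H.~Anwar, S.~Jevtic, O.~Rudolph, S.~Virmani. Families of pure PEPS with efficiently simulatable local hidden variable models for most measurements. arXiv:1412.3780.
\bibitem{aubrun} G.~Aubrun, S.~Szarek. Dvoretzky's theorem and the complexity of entanglement detection. \emph{Discrete Analysis}, 2017.
\bibitem{chenwu} K.~Chen, L.-A.~Wu. A matrix realignment method for recognizing entanglement. \emph{Quantum Inf. Comput.} 3, 2003.
\bibitem{dharmadhikari} S.~W.~Dharmadhikari. Sufficient conditions for a stationary process to be a function of a finite Markov chain. \emph{Ann. Math. Statist.} 34, 1963.
\bibitem{fanizza} M.~Fanizza, J.~Lumbreras, A.~Winter. Quantum theory in finite dimension cannot explain every general process with finite memory. arXiv:2209.11225.
\bibitem{gavinsky} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, R.~de~Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. \emph{STOC}, 2007.
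\bibitem{glasser} I.~Glasser, R.~Sweke, N.~Pancotti, J.~Eisert, J.~I.~Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. \emph{NeurIPS}, 2019.
\bibitem{han} Z.-Y.~Han, J.~Wang, H.~Fan, L.~Wang, P.~Zhang. Unsupervised generative modeling using matrix product states. \emph{Phys. Rev. X} 8, 2018.
\bibitem{harrow} A.~W.~Harrow, M.~A.~Nielsen. Robustness of quantum gates in the presence of noise. \emph{Phys. Rev. A} 68, 2003.
\bibitem{hhh} M.~Horodecki, P.~Horodecki, R.~Horodecki. Separability of mixed states: necessary and sufficient conditions. \emph{Phys. Lett. A} 223, 1996.
\bibitem{hsr} M.~Horodecki, P.~W.~Shor, M.~B.~Ruskai. Entanglement breaking channels. \emph{Rev. Math. Phys.} 15, 2003.
\bibitem{iz} C.~Itzykson, J.-B.~Zuber. The planar approximation. II. \emph{J. Math. Phys.} 21, 1980.
\bibitem{lami} L.~Lami, M.~Huber. Bipartite depolarizing maps. \emph{J. Math. Phys.} 57, 2016.
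\bibitem{mrb} J.~Miller, G.~Roeder, T.-D.~Bradley. Probabilistic graphical models and tensor networks: a hybrid framework. arXiv:2106.15666.
\bibitem{moravcikova} L.~Morav\v{c}\'ikov\'a, M.~Ziman. Entanglement-annihilating and entanglement-breaking channels. \emph{J. Phys. A} 43, 2010.
\bibitem{mhrw} A.~M\"uller-Hermes, D.~Reeb, M.~M.~Wolf. Positivity of linear maps under tensor powers. \emph{J. Math. Phys.} 57, 2016.
\bibitem{naik} S.~G.~Naik, M.~Zartab, N.~Gisin, M.~Banik. No-go theorem for generic simulation of qubit channels with finite classical resources. arXiv:2501.15807.
\bibitem{renner} M.~J.~Renner. A lower bound on the classical simulation cost of star-network correlations. arXiv:2608.03986.
\bibitem{robeva} E.~Robeva, A.~Seigal. Duality of graphical models and tensor networks. \emph{Information and Inference} 8, 2019.
\bibitem{rosset} D.~Rosset, F.~Buscemi, Y.-C.~Liang. A resource theory of quantum memories and their faithful verification with minimal assumptions. arXiv:1710.04710.
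\bibitem{rv} M.~Rudelson, R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{rudolph} O.~Rudolph. Further results on the cross norm criterion for separability. \emph{Quantum Inf. Process.} 4, 2005.
\bibitem{svegborn} E.~Svegborn, A.~Bernal, A.~Tavakoli. The classical complexity of quantum state transmission. arXiv:2611.26126.
\bibitem{yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.
\end{thebibliography}

\appendix

\section{Building and Decomposing Graphical Models}

We first record two lemmas used for upper bounds and one used for lower bounds.

\begin{lemma}\label{lem:prop}
Suppose each edge $\eta$ of a noisy BM is given PSD matrices $\sigma_{\eta,1},\dots,\sigma_{\eta,r}$. Suppose that for every node $v$, the map $\bigotimes_{\eta\in\Out(v)}\Phi_\eta$ sends every PSD matrix to a non-negative combination of the products $\bigotimes_{\eta\in\Out(v)}\sigma_{\eta,z_\eta}$. Then the model is a UGM on the same graph with bond dimension $r$.
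\end{lemma}

\begin{proof}
With empty tensor products equal to $1$, the hypothesis provides numbers $\phi_v\ge0$ such that
\[
\Big(\bigotimes_{\eta\in\Out(v)}\Phi_\eta\Big)\circ\mathcal A^{(v)}_{x_v}\Big(\bigotimes_{\eta\in\In(v)}\sigma_{\eta,z_\eta}\Big)
=\sum_{z_{\Out(v)}}\phi_v(x_v,z_{\Inc(v)})\bigotimes_{\eta\in\Out(v)}\sigma_{\eta,z_\eta}.
\]
Evaluate the circuit in a topological order. By linearity and induction, after an initial set $S$ of nodes and their outgoing edge maps have been applied, the matrix on the edges leaving $S$ is
\[
\sum_z\ \prod_{v\in S}\phi_v(x_v,z_{\Inc(v)})\bigotimes_{\eta\text{ leaving }S}\sigma_{\eta,z_\eta},
\]
where $z$ ranges over labelings of the edges that meet $S$. Taking $S=V$ gives \eqref{eq:ugm}.
\end{proof}

\begin{lemma}\label{lem:round}
For $0<p\le1$, the set $\dep_p(\psd_d)$ lies in a cone generated by at most $(300/p)^{d-1}$ PSD matrices.
\end{lemma}

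\begin{proof}
Put $k=d-1$ and $\delta=\sqrt{2p/d}$. It suffices to treat inputs $uu^\dagger$ with $u\ne0$, and we may rescale $u$. Choose $j$ with $|u_j|$ maximal, let $h=\lfloor\|u\|^2/|u_j|^2\rfloor\in[d]$, and rescale so that $u_j=h^{-1/2}$. Then $1\le\|u\|^2<1+1/h$, so the other coordinates form a point in the unit ball of $\R^{2k}$.

Round these $2k$ real coordinates independently to adjacent points of $\delta\mathbb Z$, preserving their means, and call the resulting vector $\tilde u$. Each rounding has variance at most $\delta^2/4$. Hence $\E\,\tilde u\tilde u^\dagger=uu^\dagger+\Lambda$, where $\Lambda$ is diagonal with entries in $[0,p/d]$, and
\[
\dep_p(uu^\dagger)=(1-p)\,\E\,\tilde u\tilde u^\dagger+\Big(\frac pd\|u\|^2I-(1-p)\Lambda\Big).
\]
The last term is a non-negative diagonal matrix. As generators we may therefore take the $d$ matrices $e_ie_i^\dagger$ and all possible $\tilde u\tilde u^\dagger$.

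For fixed $j$ and $h$, the cubes of side $\delta$ centered at the possible rounded points have disjoint interiors and lie in a ball of radius $1+\frac32\delta\sqrt{2k}\le4$. We have
\begin{equation}\label{eq:fact}
\frac{(k+1)^k}{k!}=\prod_{i=1}^k\Big(1+\frac1i\Big)^i\le e^k ,
\end{equation}
so there are at most $\frac{\pi^k}{k!}(16/\delta^2)^k\le(8\pi e/p)^k\le(69/p)^k$ such points. Since $d\le2^k$, the total is at most $d+d^2(69/p)^k\le(300/p)^k$.
\end{proof}

\begin{lemma}\label{lem:mix}
A UGM with bond dimension $r$ is a mixture $P(x)=\sum_zq_z\prod_v\alpha_{z,v}(x_v)$ of at most $r^{|E|}$ product distributions, with $q_z>0$. Suppose its marginal on $S\subseteq V$ is at most $B\prod_{v\in S}\mu_v(x_v)$, for strictly positive distributions $\mu_v$. Then the numbers $L_{z,v}=\max_{x_v}\alpha_{z,v}(x_v)/\mu_v(x_v)\ge1$ satisfy $\prod_{v\in S}L_{z,v}\le B/q_z$.
\end{lemma}

\begin{proof}
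Normalizing each nonzero term of \eqref{eq:ugm} gives the mixture. Then $q_z\prod_{v\in S}\alpha_{z,v}(x_v)\le B\prod_{v\in S}\mu_v(x_v)$ for all $x$, and we maximize the ratio over each $x_v$ separately.
\end{proof}

\section{Single Edges and Trees}

Fix finite sets $\B_1\subseteq\B_2\subseteq\cdots$ of rank-one projectors on $\CC^d$ with three properties: each $\B_N$ is a union of sets of projectors onto orthonormal bases, $\B_1$ spans the Hermitian matrices, and $\bigcup_N\B_N$ is dense among rank-one projectors. We will use these projectors as visible symbols.

\subsection{Proof of Theorem~\ref{thm:edge}}

\begin{proof}
Suppose \eqref{eq:eb} holds. Then $\Phi$ is the composition of $X\mapsto\sum_z\tr(F_zX)e_ze_z^\dagger$, the operator $\dec$ in dimension $r$, and $X\mapsto\sum_zX_{zz}\sigma_z$. The first and last maps are CP and can be absorbed into the adjacent nodes, so $\Phi$ is $r$-replaceable. Lemma~\ref{lem:prop} applies with the coefficients \eqref{eq:pot}, which proves the last claim.

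Conversely, let $\Phi$ be $r$-replaceable, and fix $N$. Take a directed path on four nodes whose edges carry $\mathrm{id},\Phi,\mathrm{id}$, all in dimension $d$. The visible variables, in order, are $x,s,t,y$, where $x,y\in\B_N$ and $s,t\in\B_N\cup\{*\}$. Choose $\xi\in\CC^d$ with $\xi^\dagger\Phi(e_1e_1^\dagger)\xi=1$. The first node emits $x$, and the last applies $X\mapsto\tr(yX)$. On the symbol $*$, the middle nodes apply the identity. On other symbols they apply $X\mapsto\tr(sX)e_1e_1^\dagger$ and $X\mapsto(\xi^\dagger X\xi)\,t$ respectively. Each of these maps has one Kraus operator, and for $x,s,t,y\in\B_N$,
\[
w(x,s,t,y)=\tr(xs)\tr(ty),\qquad w(x,*,*,y)=\tr(y\,\Phi(x)).
\]
Replacing the middle edge and rescaling gives matrices $a_x,F_{s,z},\sigma_{t,z},b_y\in\psd_d$ such that, for all symbols,
\begin{equation}\label{eq:replace}
w(x,s,t,y)=\sum_{z=1}^r\tr(a_xF_{s,z})\tr(\sigma_{t,z}b_y).
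\end{equation}

Fixing a value of $t=y$ gives $c_s\in\psd_d$ with $\tr(xs)=\tr(a_xc_s)$ for all $x,s\in\B_N$. The matrix $(\tr(xs))_{x,s}$ has rank $d^2$, so both $(a_x)$ and $(c_s)$ span the Hermitian matrices. Every linear relation among the $x$ therefore holds among the $a_x$, and $a_x=L(x)$ for a linear map $L$. Each $x$ belongs to a basis in $\B_N$, so $L(I)\succeq a_x$. Since the $a_x$ span, $L(I)$ is positive definite. Conjugating all $a_x$ by $L(I)^{-1/2}$, and all $F_{s,z}$ and $c_s$ by $L(I)^{1/2}$, we may assume $L(I)=I$.

Let $x,s$ range over one basis in $\B_N$. For $x\ne s$ we have $\tr(a_xc_s)=0$, and hence $a_xc_s=0$. Since $\sum_xa_x=I$, it follows that $a_sc_s=c_s\ne0$. Thus each of the $d$ PSD matrices $a_s$ has an eigenvalue $1$, while their traces sum to $d$. Each is therefore a rank-one projector. Now $a_sc_s=c_s$ and $\tr(a_sc_s)=1$ force $c_s=a_s$. This holds for every basis, so $\tr(L(x)L(s))=\tr(xs)$ throughout $\B_N$, and $L$ is an isometry of the Hermitian matrices.

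The same argument, fixing $x=s$, lets us assume $b_y=L'(y)$ for an isometry $L'$. Setting $s=t=*$ in \eqref{eq:replace} then shows that $L'\circ\Phi\circ L^{-1}$ has the form \eqref{eq:eb} with $r$ terms.

Let $N\to\infty$ along a subsequence on which $L$ and $L'$ converge, and use the same letters for the limits. These are isometries that send a dense set of rank-one projectors into $\psd_d$. So they preserve $\psd_d$, as do their adjoints. The maps of the form \eqref{eq:eb} with $r$ terms form a closed set: we can normalize $\tr\sigma_z=1$, and then $\sum_z\tr F_z$ is the trace of the image of $I$, so all the matrices stay bounded along a convergent sequence. Hence $L'\circ\Phi\circ L^{-1}$ has this form in the limit, with matrices $F_z,\sigma_z$ say. It follows that
\[
\Phi(X)=\sum_{z=1}^r\tr\big(L^*(F_z)X\big)\,(L')^*(\sigma_z),
\]
which proves $\eb(\Phi)\le r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

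\begin{proof}
Clearly (i) implies (ii).

Assume (iii), with $\Phi(\psd_d)\subseteq\mathcal K\subseteq\psd_d$ and $\mathcal K$ finitely generated. The dual cone $\mathcal K^*$ is finitely generated by the Minkowski--Weyl theorem, and $\Phi^*(\psd_d)\subseteq\Phi^*(\mathcal K^*)\subseteq\psd_d$. So the reversed map $X\mapsto\Phi^*(X^T)^T$ is also polyhedral. Given a tree, reverse edges until all point toward a root. Each node now has at most one outgoing edge, and that edge carries one of two fixed polyhedral maps. Lemma~\ref{lem:prop} gives (i).

Assume (ii), with value $r$. We combine the factorization argument of~\cite{yannakakis} with compactness. For each $N$, the weights $\tr(y\,\Phi(x))$ with $x,y\in\B_N$ define a $\Phi$-BM on one edge. So there are $a_x,b_y\in\R_+^r$ with $\tr(y\,\Phi(x))=a_x\cdot b_y$. Let $S\subseteq\R^r$ be the subspace of vectors $a$ for which some Hermitian matrix $H(a)$ satisfies $\tr(yH(a))=a\cdot b_y$ for all $y\in\B_N$. Since $\B_N$ spans, $H$ is a well-defined linear map on $S$, and $H(a_x)=\Phi(x)$.

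An extreme ray of $S\cap\R_+^r$ is determined by its support. Hence $H(S\cap\R_+^r)$ is generated by at most $2^r$ nonzero matrices $\sigma$, each with $\tr(y\sigma)\ge0$ for all $y\in\B_N$. Summing over a basis containing $y$ gives $0\le\tr(y\sigma)\le\tr\sigma$. In particular $\tr\sigma>0$, and we normalize $\tr\sigma=1$. The inequalities for $y\in\B_1$ then confine the generators to a compact set that does not depend on $N$.

List exactly $2^r$ generators, with repetition if necessary, and pass to a subsequence of $N$ along which the lists converge. By density the limits are PSD. Their convex hull is closed and contains $\Phi(x)$ for all $x\in\bigcup_N\B_N$, so it contains every output state. This proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Put $k=d-1$ and $Q=\mathrm{diag}(d-1,d-3,\dots,1-d)$. For a traceless Hermitian matrix $M$ with eigenvalues $m_1\ge\dots\ge m_d$, define
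\[
\gn{M}=\sum_{i<j}(m_i-m_j)=\max_{U\text{ unitary}}\tr(UQU^\dagger M).
\]
This is a norm on the traceless Hermitian matrices, invariant under unitary conjugation.

\begin{lemma}\label{lem:contract}
If a random unitary $U$ has density at most $L$ with respect to Haar measure, then every traceless Hermitian $M$ satisfies
\[
\gn{\E\,UMU^\dagger}\le\Big(1-\frac2e\,L^{-1/k}\Big)\gn{M}.
\]
\end{lemma}

\begin{proof}
Let $\omega_\ell$ be the projector onto the top $\ell$ eigenvectors of $M$, minus $(\ell/d)I$. Then $M=\sum_{\ell<d}(m_\ell-m_{\ell+1})\omega_\ell$ and $\gn M=\sum_{\ell<d}(m_\ell-m_{\ell+1})\gn{\omega_\ell}$. It therefore suffices to treat $M=\omega_\ell$, whose norm is $K=\ell(d-\ell)\ge k$. Fix a unitary $U_0$ and put $Z=\tr(U_0QU_0^\dagger\,U\omega_\ell U^\dagger)$. We must bound $\E Z$.

The Harish-Chandra--Itzykson--Zuber formula~\cite{iz} states that for Hermitian $A,B$ with eigenvalues $a_i,b_i$,
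\[
\int e^{\tr(AUBU^\dagger)}dU=\Big(\prod_{j=1}^{d-1}j!\Big)\frac{\det(e^{a_ib_j})}{\prod_{i<j}(a_i-a_j)(b_i-b_j)},
\]
extended by continuity to repeated eigenvalues. For $a_i=d+1-2i$ the determinant is of Vandermonde type, and the right side equals $\prod_{i<j}\sinh(b_i-b_j)/(b_i-b_j)$. Taking $B=s\omega_\ell$ gives $(\sinh(s)/s)^K$. Under Haar measure, $Z$ thus has the law of $K-2\sum_{j=1}^K\xi_j$ with $\xi$ uniform on $[0,1]^K$.

For the given $U$, the law of $Z$ has a density $f\le L$ with respect to this Haar law. So it is the law of $K-2\sum_j\xi_j$ when $\xi$ has the symmetric density $f(K-2\sum_j\xi_j)\le L$ on the cube. For this $\xi$ we have $\Pr(\xi_1+\dots+\xi_k\le s)\le Ls^k/k!$. With $s_0=(k!/L)^{1/k}$, symmetry and \eqref{eq:fact} give
\[
k\,\E\xi_1\ge\int_0^{s_0}\Big(1-\frac{Ls^k}{k!}\Big)ds=\frac{k}{k+1}s_0\ge\frac keL^{-1/k}.
\]
Hence $\E Z\le K(1-\frac2eL^{-1/k})$, and maximizing over $U_0$ proves the lemma.
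\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound follows from Lemmas~\ref{lem:prop} and~\ref{lem:round} after orienting the tree toward a root.

For the lower bound, let $r$ be the supremum over paths, and put $\lambda=1-p$ and $c=2/e$. Fix $\epsilon>0$. Partition the unitary group, up to a null set, into finitely many Borel cells indexed by $x$, with Haar measures $\nu(x)>0$ and representatives $U_x$. Take the cells so small that $\gn{UMU^\dagger-U_xMU_x^\dagger}\le\epsilon\gn M$ for all $U$ in cell $x$ and all traceless Hermitian $M$. If a distribution $\alpha$ satisfies $\alpha\le L\nu$, then spreading $\alpha(x)$ uniformly over cell $x$ and applying Lemma~\ref{lem:contract} gives
\begin{equation}\label{eq:step}
\Big\lVert\sum_x\alpha(x)U_xMU_x^\dagger\Big\rVert_\circ\le(1+\epsilon-cL^{-1/k})\gn M.
\end{equation}
Also fix finitely many rank-one PSD matrices $F_y$ that sum to $I$ and span the Hermitian matrices, and Hermitian matrices $H_y$ with $\sum_y\tr(F_yX)H_y=X$ for all $X$.

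Consider a directed path with $T+2$ nodes. The first node has core $e_1$ and a trivial alphabet. The next $T$ nodes have cores $\sqrt{\nu(x_t)}\,U_{x_t}$, and the last applies $X\mapsto\tr(F_yX)$. Let $M_0=e_1e_1^\dagger-I/d$, and let $M_x$ be its conjugate by $U_{x_T}\cdots U_{x_1}$. This $\dep_p$-BM has distribution
\[
P(x,y)=\tr\big[F_y(I/d+\lambda^{T+1}M_x)\big]\prod_{t=1}^T\nu(x_t),
\]
and therefore
\begin{equation}\label{eq:signal}
\E_P\tr(H_yM_x)=\lambda^{T+1}\|M_0\|_2^2.
\end{equation}

Apply Lemma~\ref{lem:mix} with $S$ the $T$ middle nodes and $B=1$. There are at most $r^{T+1}$ components, and $\prod_tL_{z,t}\le1/q_z$. Write $\E_z$ for expectation in component $z$, where all visible variables are independent. Iterating \eqref{eq:step} and using the AM--GM inequality twice,
\[
\frac{\gn{\E_zM_x}}{\gn{M_0}}\le\prod_{t=1}^T\big(1+\epsilon-cL_{z,t}^{-1/k}\big)\le\big(1+\epsilon-c\,q_z^{1/(kT)}\big)^T .
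\]
The left side is also at most $1$. By independence, $\E_z\tr(H_yM_x)=\tr(\E_zH_y\,\E_zM_x)$, which is at most $\gn{\E_zM_x}$ times a constant depending only on the $H_y$.

Fix $0<\theta<\lambda$. The components with $q_z<(\theta/r)^T$ have total weight at most $r\theta^T$. So \eqref{eq:signal} implies
\[
\lambda^{T+1}\le C'\Big[r\theta^T+\big(1+\epsilon-c(\theta/r)^{1/k}\big)^T\Big]
\]
with $C'$ independent of $T$. Letting $T\to\infty$ gives $\lambda\le1+\epsilon-c(\theta/r)^{1/k}$. Letting $\epsilon\to0$ and $\theta\to\lambda$ gives $r\ge\lambda(c/p)^k$, as claimed.
\end{proof}

\section{General Graphs}

\subsection{Proof of Theorem~\ref{thm:dense}}

\begin{proof}
Put $n=|V|$ and $m=|E|$, and assume $r=r_\Phi(G)$ is finite. Fix a state $W=\sum_is_iB_i\otimes C_i$ as in the definition of $\gamma(\Phi)$.

\emph{The distribution.} Let $D_v=d^{\deg v}$. Let $\mu_v$ be the law of a vector $g_v\in\CC^{D_v}$ with coordinates $(a_j+ib_j)/\sqrt2$, where the $a_j,b_j$ are independent and take the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. This law has finite support, and $\|g_v\|^2\le3D_v$. Its moments up to order four are those of a standard complex Gaussian vector, so
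\begin{equation}\label{eq:moments}
\E\,g_vg_v^\dagger=I,\qquad\E\big[(g_v^\dagger Xg_v)(g_vg_v^\dagger-I)\big]=X\quad\text{for all }X.
\end{equation}
Take the support of $\mu_v$ as the alphabet at $v$, and define
\[
P(g)=\tr\Big[W^{\otimes E}\bigotimes_vg_vg_v^\dagger\Big]\prod_v\mu_v(g_v).
\]
By \eqref{eq:moments} this is a probability distribution. By \eqref{eq:sym} it is a $\Phi$-BM, since the matrices $Y_1,Y_2$ and the factors $\sqrt{\mu_v(g_v)}$ can be absorbed into the cores.

Since $W^{\otimes E}\preceq I$, we have $P\le3^nd^{2m}\prod_v\mu_v$. Lemma~\ref{lem:mix} writes $P$ as a mixture of at most $r^m$ products $\prod_v\alpha_{z,v}$ with
\begin{equation}\label{eq:budget}
\prod_vL_{z,v}\le3^nd^{2m}/q_z.
\end{equation}
Let $S_{z,v}=\E_{\alpha_{z,v}}(g_vg_v^\dagger-I)$. Applying \eqref{eq:moments} in each tensor factor gives
\begin{equation}\label{eq:recover}
W^{\otimes E}=\E_P\bigotimes_v(g_vg_v^\dagger-I)=\sum_zq_z\bigotimes_vS_{z,v}.
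\end{equation}

\emph{Bounding one node.} The Hanson--Wright inequality~\cite[Theorem 1.1]{rv} states the following for a real matrix $A$ and a real random vector $\xi$ with independent centered coordinates bounded by $\sqrt3$. For an absolute constant $c>0$ and all $t\ge0$,
\[
\Pr\big(|\xi^TA\xi-\E\,\xi^TA\xi|>t\big)\le2\exp\big(-c\min\{t^2/\|A\|_2^2,\ t/\|A\|_{\mathrm{op}}\}\big).
\]
For Hermitian $H$ with $\|H\|_2=1$, the variable $Z_H=g_v^\dagger Hg_v-\tr H$ is a centered quadratic form in $(a_j,b_j)$ with $\|A\|_{\mathrm{op}}\le\|A\|_2\le1$. So $\E_{\mu_v}e^{Z_H/C_0}\le2$ for an absolute constant $C_0$. Jensen's inequality gives
\[
e^{\tr(HS_{z,v})/C_0}\le\E_{\alpha_{z,v}}e^{Z_H/C_0}\le2L_{z,v}.
\]
Maximizing over $H$, we obtain
\begin{equation}\label{eq:shift}
\|S_{z,v}\|_2\le C_0\log(2L_{z,v}).
\end{equation}

\emph{Contracting the network.} Let $\Omega=\sum_iB_i\otimes C_i$, so that $\tr(\Omega W)=\|W\|_\times$. The number $\tr[\Omega^{\otimes E}\bigotimes_vS_{z,v}]$ is the full contraction of a TN on $G$ whose core at $v$ lists the coefficients of $S_{z,v}$ in an orthonormal product basis. Merging two nodes along all their shared edges is a matrix product, and it creates no loops. Since $\|\cdot\|_2$ is submultiplicative, the contraction is at most $\prod_v\|S_{z,v}\|_2$ in absolute value.

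Now pair \eqref{eq:recover} with $\Omega^{\otimes E}$, and use \eqref{eq:shift}, the AM--GM inequality and \eqref{eq:budget}:
\[
\|W\|_\times^m\le C_0^n\sum_zq_z\prod_v\log(2L_{z,v})\le C_0^n\sum_zq_z\,f(1/q_z),
\]
where $f(t)=(b+\frac1n\log t)^n$ and $b=\log6+2\kappa\log d>1$. On $[1,\infty)$ the function $f$ is increasing, and it is concave because $f''(t)$ has the sign of $\frac{n-1}n-b-\frac1n\log t<0$. By Jensen's inequality the last sum is at most $f(r^m)$. Taking $n$th roots gives
\[
\|W\|_\times^\kappa\le C_0\big(\log6+\kappa\log(d^2r)\big).
\]
Taking the supremum over $W$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:class}}

We use a standard local filtering argument. Let $\Gamma$ denote transposition of the second tensor factor.

\begin{lemma}\label{lem:filter}
If $\Phi$ is CP and $\psi^\dagger J_\Phi^\Gamma\psi<0$ for some vector $\psi$ of Schmidt rank at most two, then $\gamma(\Phi)>1$.
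\end{lemma}

\begin{proof}
Let $\omega=e_1\otimes e_1+e_2\otimes e_2$. Write $\psi=(Y_1\otimes\overline{Y_2})^\dagger\omega$, where $Y_1,Y_2$ have range in $\mathrm{span}(e_1,e_2)$. The corresponding matrix $W$ is supported on $\CC^2\otimes\CC^2$. If $\Pi$ is the swap on that space, then $\tr(W\Pi)=\omega^\dagger W^\Gamma\omega=\psi^\dagger J_\Phi^\Gamma\psi<0$. Rescale so that $\tr W=1$.

In terms of the Pauli matrices $\tau_i$, we have $I-\Pi=\frac12(I\otimes I-\sum_{i=1}^3\tau_i\otimes\tau_i)$. Its coefficient matrix in orthonormal bases has operator norm $1$, while $\|W\|_\times$ is the trace norm of the coefficient matrix of $W$. Hence $\|W\|_\times\ge\tr(W(I-\Pi))>1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
(a) EB channels are covered by Theorem~\ref{thm:edge}. For the others it suffices to show $\gamma(\Phi)>1$ and apply Theorem~\ref{thm:dense} to complete graphs. If a qubit channel is not EB, then $J_\Phi^\Gamma$ is not PSD, since a two-qubit state with PSD partial transpose is separable~\cite{hhh}. So Lemma~\ref{lem:filter} applies. For $\dep_p$, the coefficients $s_i$ of $W=J_{\dep_p}/d$ are the singular values of the linear map $\dep_p$ divided by $d$. Thus
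\[
\gamma(\dep_p)\ge\frac{1+(d^2-1)(1-p)}d,
\]
which exceeds $1$ when $p<d/(d+1)$.

(b) By Theorem~\ref{thm:tree}, we must identify the polyhedral qubit channels. EB channels are polyhedral by \eqref{eq:eb}. If no output is pure, compactness gives $p>0$ with $\Phi(\psd_2)\subseteq\dep_p(\psd_2)$, and Lemma~\ref{lem:round} applies.

Conversely, suppose that a polytope $\mathcal Q$ of states contains all output states, and that some output $\rho$ is pure. Then $\rho$ is a vertex of $\mathcal Q$, so the cone generated by $\mathcal Q-\rho$ is closed and contains no line. The output states form an affine image of the Bloch ball, which is an ellipsoid having $\rho$ as an extreme point. If this ellipsoid had dimension at least two, it would contain a smooth curve through $\rho$ with nonzero velocity. The cone would then contain both that velocity and its negative, a contradiction. So the outputs form a segment or a point. Barycentric coordinates on a segment are non-negative affine functions of the input state, which gives \eqref{eq:eb} with at most two terms.

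(c) Such a channel multiplies some off-diagonal entry $(i,j)$ by a nonzero number. If it were polyhedral, then compressing the generators would show that its restriction to $\mathrm{span}(e_i,e_j)$ is polyhedral. This restriction is an invertible qubit channel with a pure output, so its output ellipsoid is three-dimensional. The argument in (b) excludes this, and Theorem~\ref{thm:tree} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
Call a graph $k$-degenerate if its nodes can be ordered so that each has at most $k$ edges to later nodes. We first observe that
\begin{equation}\label{eq:degenerate}
\dep_{p'}^{\otimes k}\text{ has only separable outputs}\quad\Longrightarrow\quad p_c(k\text{-degenerate graphs})\le p'.
\end{equation}
Indeed, partial traces show that the lower tensor powers of $\dep_{p'}$ also have separable outputs. For $p>p'$, write $\dep_p=\dep_s\circ\dep_{p'}$ with $s>0$. For $j\le k$, every output of $\dep_p^{\otimes j}$ is then a non-negative combination of products of the generators that Lemma~\ref{lem:round} provides for $\dep_s$. Orient all edges toward later nodes and apply Lemma~\ref{lem:prop}.

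(a) Put $p_*=d/(d+1)$. Theorem~\ref{thm:edge} gives $p_c\le p_*$. We showed above that $\gamma(\dep_p)>1$ for $p<p_*$, so Theorem~\ref{thm:dense} gives equality when the average degree is unbounded.

Suppose instead that the average degree on $\mathcal G$ is at most an integer $k\ge1$. Since $\mathcal G$ is hereditary, repeatedly removing a node of minimum degree shows that its members are $k$-degenerate. Let $\rho$ be a state on $(\CC^d)^{\otimes k}$, and let $H\ne0$ lie in the dual of the separable cone. By \eqref{eq:haar},
\[
\tr\big(H\,\dep_{p_*}^{\otimes k}(\rho)\big)=d^k\int(u^\dagger\rho u)(u^\dagger Hu)\,du_1\cdots du_k,\qquad u=u_1\otimes\dots\otimes u_k.
\]
Both factors are non-negative real-analytic functions on a connected manifold. Neither vanishes identically, because product projectors span the Hermitian matrices. So both are positive almost everywhere, and the integral is positive. Thus $\dep_{p_*}^{\otimes k}$ maps the compact set of states into the interior of the separable cone. By continuity, so does $\dep_{p'}^{\otimes k}$ for some $p'<p_*$, and \eqref{eq:degenerate} gives $p_c(\mathcal G)<p_*$.

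(b) Put $p_2=d/(d+1+\sqrt3)$. Lami and Huber~\cite{lami} proved that $\dep_p\otimes\dep_p$ has only separable outputs exactly when $\lambda=1-p$ satisfies $(d^2+2d-2)\lambda^2\le2+2(d-2)\lambda$, that is, when $p\ge p_2$. Simple graphs of treewidth at most two are $2$-degenerate, so \eqref{eq:degenerate} gives $p_c\le p_2$.

Now let $0<p<p_2$. The graph $K_{2,n}$, with two hubs and $n$ middle nodes, has treewidth at most two. Orient its edges toward the hubs. Give each middle node a trivial alphabet and the core $\chi=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$. Each middle node then supplies the hubs with a copy of $J=\dep_p^{\otimes2}(\chi\chi^\dagger)$.

Let $\Psi$ be the CP map with Choi matrix $J$, and let $G_n$ consist of two nodes joined by $n$ parallel edges. By \eqref{eq:sym}, varying the hub cores produces every $\Psi$-BM on $G_n$. A UGM on $K_{2,n}$ for such a distribution gives a UGM on $G_n$ with the same bond dimension, by merging the middle nodes into one hub. Hence $r_{\dep_p}(K_{2,n})\ge r_\Psi(G_n)$.

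For $\psi=e_1\otimes e_2-e_2\otimes e_1$ and $t=d\lambda/p$, we compute
\[
\psi^\dagger J^\Gamma\psi=\frac{2\lambda p}d+\frac{2p^2}{d^2}-\lambda^2=\frac{p^2}{d^2}\,(2+2t-t^2).
\]
This is negative, because $p<p_2$ means $t>1+\sqrt3$. Lemma~\ref{lem:filter} gives $\gamma(\Psi)>1$, and Theorem~\ref{thm:dense} with $\kappa=n/2$ gives $r_\Psi(G_n)\to\infty$. Therefore $p_c=p_2$.

(c) The lower bound is Theorem~\ref{thm:dense} with $\kappa=(n-1)/2$. For the upper bound, write $\dep_p=\dep_s\circ\dep_s$, so that $J_{\dep_p}=(\dep_s\otimes\dep_s)(J_{\mathrm{id}})$. In \eqref{eq:sym} we may then put $J_{\mathrm{id}}$ on every edge and replace each $R^{(v)}_{x_v}$ by its image under $\dep_s^{\otimes(n-1)}$.

When this tensor power is expanded as a mixture of channels, the completely depolarizing term has weight $s^{n-1}$. So it equals a channel followed by depolarizing noise of strength $s^{n-1}$ in dimension $D=d^{n-1}$. By Lemma~\ref{lem:round}, each new node matrix has the form $\sum_{z_v=1}^Nc_v(x_v,z_v)\sigma_{z_v}$, with fixed PSD matrices $\sigma_z$, coefficients $c_v\ge0$, and $N\le(300/s^{n-1})^{D-1}$. Therefore
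\[
w(x)=\sum_{z_1,\dots,z_n}w_0(z)\prod_vc_v(x_v,z_v),\qquad w_0(z)=\tr\Big[J_{\mathrm{id}}^{\otimes E}\bigotimes_v\sigma_{z_v}\Big]\ge0 .
\]
For $v\ne1$, place $z_v$ on the edge from $v$ to node $1$ and give $v$ the potential $c_v$. Give node $1$ the potential $\sum_{z_1}w_0(z)c_1(x_1,z_1)$. This is a UGM on $K_n$ with bond dimension $N$, and $\log\log N=O(n)$.
\end{proof}

\end{document}
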